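\documentclass[12pt]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,float,algorithm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A Classification of the Convergent Update Orders for Multi-Block ADMM}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Alternating direction method of multipliers (ADMM), symmetric Gauss-Seidel, update order, palindrome}

\begin{abstract}
For multi-block ADMM with a fixed update order, in which blocks may be repeated, we show that the method converges on every nonsingular linear system only if the order is a concatenation of two palindromes. Any other order diverges on some linear system, however small the dual step. Conversely, these orders converge on all equality constrained convex quadratic programs with a nonsingular KKT matrix when the dual step is below $4(\sqrt2-1)$ times the penalty, and this constant is sharp. We also determine all periodic lists of orders that converge on this class of programs. In particular, we find all the periodic derandomizations of randomly permuted ADMM that do so.
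\end{abstract}

\maketitle

\section{Introduction.}

The alternating direction method of multipliers (ADMM) is a standard tool for large problems whose variables come in blocks \cite{boyd}. It applies to problems of the form
\begin{equation}\label{eq:problem}
\begin{aligned}
\min&\quad \theta(x_1,\ldots,x_m)\\
\mbox{s.t.}&\quad Ax=\sum_{i=1}^m A_ix_i=b,
\end{aligned}
\end{equation}
where $\theta$ is convex. For a penalty $\beta>0$, the augmented Lagrangian is
\begin{equation}
\mathcal L(x,\lambda)=\theta(x)+\lambda^T(Ax-b)+\frac\beta2\|Ax-b\|^2 .
\end{equation}
The direct method minimizes $\mathcal L$ over $x_1,\ldots,x_m$ in turn and then updates $\lambda$. With three blocks it can diverge, even when $\theta=0$ and $A$ is a nonsingular square matrix \cite{chyy}.

One remedy is to correct the iterate after the sweep \cite{hty}. Another is to change only the order of the updates. Sun, Luo and Ye \cite{sly} draw a new permutation in each iteration (RP-ADMM) and prove convergence in expectation for linear systems. This was extended to quadratic objectives with coupled blocks in \cite{clly}. Xu, Xu and Ye \cite{xxy} argued that the randomness helps because it makes the update symmetric. They used the order $1,2,\ldots,m,\ldots,2,1$ (S-ADMM) and proved convergence on linear systems for dual steps $0<\omega<2\beta$.

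Much is known about the sufficiency of symmetry. Li, Sun and Toh \cite{lst} apply symmetric sweeps to two disjoint groups of blocks. Chen, Li, Sun and Toh \cite{clst} relate such sweeps to the proximal augmented Lagrangian method, and Jiang, Park and Xu \cite{jpx} treat them as inexact Uzawa iterations. Their speed is studied in \cite{xxs}. On the negative side, the counterexamples we know of concern particular orders, mainly the cyclic one \cite{chyy,xw}. For a given problem one can search for a convergent order \cite{llwf}, or repeat the forward sweep sufficiently often \cite{cg}. None of this says whether symmetry is \emph{needed}. An order with many forward sweeps, or a tour of all $m!$ permutations, might converge on every problem once the dual step is small enough.

In this paper, we show that symmetry is needed and determine exactly how much.
\begin{enumerate}
\item A fixed order converges on all linear systems, for some dual step, if and only if it is a concatenation of two palindromes (Theorem \ref{thm:fixed}). The shortest such orders are the rotations of $1,2,\ldots,m,\ldots,2$, up to relabeling. So S-ADMM is within one block update of the shortest possible order.
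\item A periodic list of orders converges on all convex quadratic programs, for some dual step, if and only if it is its own mirror image or belongs to one explicit further family. That family comes from repeating an order as in (1) a varying number of times (Theorem \ref{thm:periodic}).
\end{enumerate}

The divergence comes from nearly singular problems, a regime that Sun and Ye \cite{sy} used to prove slow convergence of coordinate descent. There the slow modes of ADMM behave like an undamped oscillator $\ddot y=-Ky$. As in the flutter of mechanical systems, a nonsymmetric $K$ can make the oscillator unstable. We show that the Taylor coefficients of $K$ count the patterns in the update sequence, and that transposing $K$ reverses the patterns. Concatenations of two palindromes also occur in the work of Johnson and Hillar \cite{jh}, who conjectured that they are the only words in two positive definite matrices whose spectrum is always positive. We use no result on that conjecture.

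Section \ref{sect:fixed} describes the algorithm and treats a fixed order. Section \ref{sect:periodic} treats periodic lists, and Section \ref{sect:examples} applies the results to concrete orders.

\section{ADMM with a Fixed Order.}\label{sect:fixed}

An \emph{order} is a word in the letters $1,\ldots,m$, $m\ge2$, that contains every letter. Updating a block twice in a row is the same as updating it once. We therefore identify words that differ only by such repetitions, and normally write them without any. The reversal of $w$ is $w^R$, and $w$ is a \emph{palindrome} if $w=w^R$. The empty word counts as a palindrome. A \emph{schedule} is a sequence of orders $(w_j)_{j\in\mathbb Z}$ with $w_{j+k}=w_j$ for some $k\geq1$.

\begin{algorithm}[H]
\caption{ADMM with schedule $(w_1,\ldots,w_k)$}\label{algo}
\flushleft Let $\beta,\omega>0$. In iteration $j=1,2,\ldots$ do the following.
\begin{enumerate}
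\item Primal update. For each letter $i$ of $w_j$, from left to right,
\[ x_i\leftarrow\arg\min_{x_i}\mathcal L(x,\lambda). \]
\item Dual update.
\[ \lambda\leftarrow\lambda+\omega(Ax-b). \]
\end{enumerate}
\end{algorithm}

By a \emph{quadratic program} we mean \eqref{eq:problem} with
\begin{equation}
\theta(x)=\tfrac12x^T\Theta x+\vartheta^Tx,\qquad \Theta\succeq0,\qquad G=\Theta+\beta A^TA\succ0,
\end{equation}
and with $A$ of full row rank. The block sizes are arbitrary, and $\Theta$ need not be block diagonal. There is a unique KKT point $(x^*,\lambda^*)$. A \emph{linear system} is the special case in which $\theta=0$ and $A$ is square.

Let $T$ be the linear map that $k$ iterations apply to the error. The algorithm converges from every starting point exactly when $\rho(T)<1$. We say that it \emph{diverges} if $\rho(T)>1$. The iterates are then unbounded for almost every starting point.

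Put $\tau=\omega/\beta$ and
\[
u=G^{1/2}(x-x^*),\qquad v=G^{-1/2}A^T(\lambda-\lambda^*),\qquad y=u+v,
\]
\[
C=\omega\,G^{-1/2}A^TAG^{-1/2}.
\]
Then $0\preceq C\preceq\tau I$, the vector $v$ ranges over $\ran C$, and $C=\tau I$ for a linear system. Up to a constant, $\mathcal L=\frac12(\|y\|^2-\|v\|^2)$. Let $P_i$ be the orthogonal projection onto the span of the $i$th block of columns of $G^{1/2}$, and let $Q_i=I-P_i$. The two kinds of update become
\begin{equation}\label{eq:model}
\mbox{block }i:\ (y,v)\leftarrow(Q_iy,\,v),\qquad\quad \mbox{dual}:\ (y,v)\leftarrow(y+Cu,\,v+Cu),
\end{equation}
where $u=y-v$. The $Q_i$ have no common nonzero fixed vector. Hence the product $W$ of the $Q_i$ along any order satisfies $\|W\|<1$.

Concatenate all the $w_j$ and merge equal neighbors. We call the resulting periodic sequence $(p_l)_{l\in\mathbb Z}$ the \emph{block sequence}, and we write $\ell$ for its least period. A \emph{factor} is a string of consecutive letters of $p$. The block sequence is \emph{symmetric} if $p_{c-l}=p_l$ for some $c$ and all $l$.

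If $p$ is symmetric, then a factor $\hat w$ whose length is a period has a rotation as its reversal. That is, $\hat w=w'w''$ and $\hat w^R=w''w'$ with $w'$ nonempty, so $w'$ and $w''$ are palindromes. For $k=1$, the order is either such a $\hat w$, or $\hat w$ followed by its first letter $i$. In the second case it is identified with $w'(iw''i)$, since $w'$ ends in $i$. Conversely, two alternating palindromes form a symmetric sequence. Thus \emph{a fixed order is a concatenation of two palindromes if and only if its block sequence is symmetric.}

\begin{theorem}\label{thm:fixed}
Run Algorithm \ref{algo} with a fixed order $w$.
\begin{enumerate}
\item Suppose $w$ is a concatenation of two palindromes. Then the algorithm converges on every linear system if $0<\omega<2\beta$, and on every quadratic program if $0<\omega<4(\sqrt2-1)\beta$.
\item Suppose it is not. Then for all $\beta,\omega>0$ the algorithm diverges on some linear system, whose block sizes are at most the length of $w$.
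\end{enumerate}
\end{theorem}

All our convergence proofs for quadratic programs use the following observation.

\begin{lemma}\label{lem:homotopy}
Fix a quadratic program, a schedule and $\beta$. If $T$ has no eigenvalue of modulus one for any $\tau\in(0,\tau_0)$, then $\rho(T)<1$ for all these $\tau$.
\end{lemma}

\begin{proof}
Write $C=\tau C_0$. At $\tau=0$ the map $T$ contracts $y$ and fixes $v$, so its eigenvalue $1$ is semisimple. A state $(0,v)$ is sent to one with second component $v-k\tau C_0v+O(\tau^2)$. To first order, a semisimple eigenvalue moves by the eigenvalues of the perturbation compressed by the spectral projection \cite[Ch.~II]{kato}. Since $C_0$ is positive definite on its range, $\rho(T)<1$ for small $\tau>0$. The claim follows from the continuity of $\rho(T)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}(1)]
The product of the $Q_i$ along a palindrome has the form $X^TX$ with $\|X\|\le1$. So $W=H_2H_1$ with $0\preceq H_1,H_2\preceq I$, and the eigenvalues of $W$ lie in $[0,1)$.

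If $C=\tau I$, triangularizing $W$ shows that the eigenvalues of $T$ are the roots of
\begin{equation}\label{eq:char}
\chi(z)=z^2-\bigl(1-\tau+(1+\tau)\mu\bigr)z+\mu,\qquad \mu\in\mathrm{eig}(W).
\end{equation}
This is the reduction used in \cite{sly,xxy}. For $0<\tau<2$ we have $|\mu|<1$, $\chi(1)=\tau(1-\mu)>0$ and $\chi(-1)=2-\tau+(2+\tau)\mu>0$. Hence both roots lie in the open unit disk.

Now let $C$ be general and $\tau<2$. Suppose $T(y,v)=z(y,v)$ with $|z|=1$ and $(y,v)\neq0$. Complex inner products are linear in the first argument. With $u=Wy-v$,
\[
zv=v+Cu,\qquad zy=Wy+Cu .
\]
If $Cu=0$, then $y=0$ and $v=-u\in\ran C\cap\ker C=\{0\}$. So $Cu\ne0$, and in particular $z\ne1$. Normalize $\|u\|=1$ and put
\[
c=Cu,\qquad \gamma=\ip cu\le\tau,\qquad s=|z-1|^2=2-z-\bar z .
\]
The vectors $Y=(z-1)y$ and $Y'=WY$ are
\[
Y=c+(1-\bar z)u,\qquad Y'=c+(z-1)u .
\]
Write $H_1Y=c+g$ and $\eta=\ip gu$. Since $H_i-H_i^2\succeq0$, the following numbers are real and nonnegative:
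\begin{align*}
\alpha_1&=\ip{H_1Y}{Y-H_1Y}=(1-z)(\gamma+\eta)-\ip cg-\|g\|^2,\\
\alpha_2&=\ip{Y'}{H_1Y-Y'}=\ip cg+(1-\bar z)\gamma+(z-1)\bar\eta-s .
\end{align*}
Their sum is $s(\gamma-1)-\|g\|^2+(1-z)(\eta-\bar\eta)$, whose imaginary part is $s\im\eta$. Thus $\eta$ is real and
\begin{equation}\label{eq:g}
\|g\|^2\le s(\gamma-1).
\end{equation}
In particular $1\le\gamma<2$.

Let $\zeta=\ip{Y'}u=\gamma-1+z$. Then $\ip{Y'}g=\alpha_2+(\bar z-1)\zeta$, and the last term has real part $s(1-\gamma/2)>0$. Therefore $|\ip{Y'}g|^2\ge s|\zeta|^2$. Since $\|c\|^2\le\tau\gamma$, we also have
\[
\|Y'\|^2=|\zeta|^2+\|c-\gamma u\|^2\le|\zeta|^2+\gamma(\tau-\gamma).
\]
The Cauchy-Schwarz inequality and \eqref{eq:g} give $(2-\gamma)|\zeta|^2\le(\gamma-1)\gamma(\tau-\gamma)$. Inserting $|\zeta|\ge2-\gamma$ and expanding, we obtain
\begin{equation}\label{eq:gamma}
(5-\tau)\gamma^2-(12-\tau)\gamma+8\le0 .
\end{equation}
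The discriminant is $\tau^2+8\tau-16$, which is negative for $0<\tau<4(\sqrt2-1)$. In this range \eqref{eq:gamma} is impossible, and Lemma \ref{lem:homotopy} applies.
\end{proof}

\begin{remark}
The bound $2\beta$ is sharp for every order, because $\mu=0$ in \eqref{eq:char} gives the root $1-\tau$. The bound $4(\sqrt2-1)\beta\approx1.657\beta$ is attained in Section \ref{sect:sharp}. Some orders allow more: for S-ADMM it can be raised to $2\beta$ \cite{clst}. The structure $W=H_2H_1$ is that of a two-block proximal ADMM, whose convergence with a coupled quadratic objective is due to \cite{clly}. Unlike in \cite{lst}, our two palindromes may share blocks.
\end{remark}

We turn to divergence. The next two lemmas hold for any schedule. A \emph{model} consists of orthogonal projections $Q_i=I-P_i\ne I$ on $\R^N$ with no common nonzero fixed vector, and a matrix $0\prec C\preceq\tau I$. Its map $T$ is defined by \eqref{eq:model}.

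\begin{lemma}\label{lem:realize}
If a model has $\rho(T)>1$, then Algorithm \ref{algo} diverges on a quadratic program with $\Theta\succ0$ and block sizes $\operatorname{rank}P_i$. If $C=\tau I$, it also diverges on a linear system with these block sizes.
\end{lemma}

\begin{proof}
Let the columns of $V_i$ be an orthonormal basis of $\ran P_i$. Then $V=(V_1\ \cdots\ V_m)$ has full row rank. Put
\[
S=(C/\omega)^{1/2},\qquad A=SV,\qquad \Theta=V^T(I-C/\tau)V,\qquad b=0,\qquad\vartheta=0.
\]
Then $G=V^TV$ has identity diagonal blocks, so the algorithm is well defined. The surjection $(x,\lambda)\mapsto(u,v)=(Vx,S\lambda)$ carries its updates to \eqref{eq:model}. Hence its spectral radius exceeds one, and this persists under small changes of $(\Theta,A)$.

For the first claim, add a small multiple of $I$ to $\Theta$. For the second, note that $\Theta=0$. Append zero rows to make $A$ square, which only adds eigenvalues equal to $1$, and then perturb $A$ to make it nonsingular.
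\end{proof}

Take a model in which $1$ is not an eigenvalue of $T$. Given $\phi=(\phi_1,\ldots,\phi_m)$ with $\phi_i\in\ran P_i$, replace each block update in \eqref{eq:model} by the forced update
\begin{equation}\label{eq:forced}
y\leftarrow Q_iy+\phi_i .
\end{equation}
The forced iteration has exactly one orbit that repeats after $k$ iterations. Let $i_t$ be the block in the $t$th block update of this period, and let $d_t(\phi)$ be the change of $y$ in that update. Define the bilinear form
\begin{equation}
K(\psi,\phi)=\sum_t\ip{\psi_{i_t}}{d_t(\phi)} .
\end{equation}

\begin{lemma}\label{lem:flutter}
If $K$ is not symmetric, then there is a model with $\rho(T)>1$, with the same ranks of the $P_i$, and with $C$ replaced by $C\oplus\tau I$.
\end{lemma}

\begin{proof}
We first choose one or two forcings $\phi^a$ such that the matrix $K_0=(K(\phi^a,\phi^{a'}))$ is nonsingular and has an eigenvalue $\kappa\notin[0,\infty)$. If $K(\phi,\phi)<0$ for some $\phi$, take this $\phi$ alone. Otherwise take a pair on which $K$ is not symmetric, and rotate it so that
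\[
K_0=\begin{pmatrix}s_1&\alpha\\-\alpha&s_2\end{pmatrix},\qquad s_1,s_2\ge0,\quad\alpha\ne0 .
\]
Multiplying $\phi^1$ and dividing $\phi^2$ by a suitable positive number, we arrange $|s_1-s_2|<2|\alpha|$. The eigenvalues of $K_0$ are then not real.

Let $\Phi_i$ have the columns $\phi_i^a$. Add one coordinate to $\R^N$ for each forcing. For $\epsilon>0$, replace $\ran P_i$ by
\[
\{(q,-\epsilon\Phi_i^Tq):q\in\ran P_i\},
\]
and replace $C$ by $C\oplus\tau I$. On the old coordinates, write the components of $y$ and $v$ as $\epsilon y^f$ and $\epsilon v^f$. On the new coordinates, write the components of $y$ and $u$ as $y^s$ and $\epsilon u^s$. Projecting, we find that an update of block $i$ is
\[
y^f\leftarrow y^f+d,\qquad y^s\leftarrow y^s-\epsilon^2\Phi_i^Td,\qquad u^s\leftarrow u^s-\epsilon\Phi_i^Td,
\]
where
\[
d=(I+\epsilon^2\Phi_i\Phi_i^T)^{-1}(\Phi_iy^s-P_iy^f).
\]
A dual update acts on $(y^f,v^f)$ as before and adds $\epsilon\tau u^s$ to $y^s$.

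These data form a model. Indeed, a common fixed vector of the new projections satisfies $P_iy^f=\Phi_iy^s$ for all $i$. Then $(y^f,y^f)$ is a constant orbit of \eqref{eq:forced} with $\phi_i=\Phi_iy^s$. So $K_0y^s=0$, which gives $y^s=0$ and then $y^f=0$.

In the scaled variables the new map $T_\epsilon$ is analytic at $\epsilon=0$. The map $T_0$ fixes $(y^s,u^s)$ and applies the forced iteration with $\phi_i=\Phi_iy^s$ to $(y^f,v^f)$. Its eigenvalue $1$ is therefore semisimple. The spectral projection keeps $(y^s,u^s)$ and puts $(y^f,v^f)$ on the periodic orbit. Starting from such a state, one period gives
\[
\begin{pmatrix}y^s\\u^s\end{pmatrix}\leftarrow
\begin{pmatrix}y^s\\u^s\end{pmatrix}
+\epsilon\begin{pmatrix}0&k\tau I\\-K_0&0\end{pmatrix}
\begin{pmatrix}y^s\\u^s\end{pmatrix}+O(\epsilon^2).
\]
By the perturbation result used in Lemma \ref{lem:homotopy}, $T_\epsilon$ has eigenvalues $1\pm\epsilon\sqrt{-k\tau\kappa}+o(\epsilon)$. The square root has a nonzero real part. So one of them lies outside the unit circle for small $\epsilon$.
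\end{proof}

It remains to read the order off from $K$. Let $a=a_0a_1\cdots a_r$, $r\ge2$, be a word with no equal neighbors. For small $h>0$ choose a basis of unit vectors $q_0,\ldots,q_r$ of $\R^{r+1}$ such that $\ip{q_l}{q_{l+1}}=h$ and all other pairs are orthogonal. Put
\begin{equation}\label{eq:test}
Q_i=\sum_{0<l<r,\ a_l=i}q_lq_l^T,\qquad \phi_{a_0}=q_0,\qquad\psi_{a_r}=q_r,
\end{equation}
and let the other components of $\phi$ and $\psi$ vanish. Vectors with the same letter are orthogonal. So the $Q_i$ are orthogonal projections, and $\phi_i,\psi_i\in\ran P_i$. Also $\|Q_iQ_{i'}\|\le2h$ for $i\ne i'$, so the product along any order has norm at most $2h$.

\begin{proof}[Proof of Theorem \ref{thm:fixed}(2)]
Use \eqref{eq:test} with $C=\tau I$. Since $k=1$, a periodic orbit has $u=0$ at the dual update, and that update does nothing. Without forcing this gives $y=Wy$, hence $y=v=0$. So $1$ is not an eigenvalue of $T$.

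With forcing $\phi$, the value of $y$ before the $t$th block update is
\[
y_{t-1}=\sum_{t'<t,\ i_{t'}=a_0}Q_{i_{t-1}}\cdots Q_{i_{t'+1}}q_0 .
\]
Since $\ip{q_r}{q_0}=0$, we have $K(\psi,\phi)=-\sum\ip{q_r}{y_{t-1}}$, summed over the updates of block $a_r$ in one period. The terms that contain more than $r$ complete iterations add up to $O(h^{r+1})$.

In the finitely many other terms, expand each $Q_i$ by \eqref{eq:test}. A nonzero contribution is a walk from $0$ to $r$ through indices in $\{1,\ldots,r-1\}$, with steps $0$ or $\pm1$. Each nonzero step gives a factor $h$. So the contribution is $h^r$ if the walk never steps back, and is of higher order otherwise. A term has such a walk exactly when $i_{t'+1}\cdots i_{t-1}$ becomes $a_1\cdots a_{r-1}$ after merging equal neighbors, and the walk is then unique. If $\nu(a)$ is the number of occurrences of $a$ in $p$ per period of the schedule, we conclude that
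\begin{equation}\label{eq:count}
K(\psi,\phi)=-\nu(a)h^r+O(h^{r+1}),\qquad K(\phi,\psi)=-\nu(a^R)h^r+O(h^{r+1}).
\end{equation}

By assumption $p$ is not symmetric, so $\ell\ge3$. Let $a$ be a factor of length $\ell$. Then $\nu(a)>0$. On the other hand $\nu(a^R)=0$, since a factor of length $\ell$ determines $p$ up to a shift. Thus $K$ is not symmetric for small $h$. Lemmas \ref{lem:flutter} and \ref{lem:realize} give a linear system with block sizes at most $\ell$ on which the algorithm diverges.
\end{proof}

\begin{corollary}
Suppose a fixed order converges on all linear systems for some $\beta,\omega>0$. Then it has at least $2m-2$ letters. If it has exactly $2m-2$, it is a rotation of $1,2,\ldots,m,m-1,\ldots,2$, up to relabeling the blocks.
\end{corollary}

\begin{proof}
We have $p_{c-l}=p_l$ and hence $p_{c+\ell-l}=p_l$. Neighbors in $p$ differ, so $c$ and $c+\ell$ are even. All the letters then occur among $p_{c/2},\ldots,p_{(c+\ell)/2}$, which gives $m\le\ell/2+1$. In the case of equality these letters are distinct.
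\end{proof}

\section{ADMM with a Periodic Schedule.}\label{sect:periodic}

RP-ADMM changes its order between dual updates, and a deterministic method may do the same. In this section $m\ge3$ and $k$ is arbitrary. Let $n$ be the total length of $w_1,\ldots,w_k$. The \emph{mirror image} of the schedule is $(w_{-j}^R)_{j}$. The schedule is \emph{mirror symmetric} if $w_{c-j}=w_j^R$ for some $c$ and all $j$.

We locate the dual updates in the block sequence by writing
\[
w_j=p_{f_{j-1}}\cdots p_{e_j}.
\]
Here $f_j=e_j$ if $w_{j+1}$ begins with the last letter of $w_j$, and $f_j=e_j+1$ otherwise. The number $L=e_{j+k}-e_j$ is a multiple of $\ell$. We say that the schedule is \emph{in phase} if all the $e_j$ are congruent modulo $\ell$, or all the $f_j$ are. In such a schedule every $w_j$ is a power of one word, up to an extra letter at one end. A fixed order is always in phase.

\begin{theorem}\label{thm:periodic}
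Run Algorithm \ref{algo} with a schedule $(w_1,\ldots,w_k)$ on $m\geq 3$ blocks.
\begin{enumerate}
\item If the schedule is mirror symmetric, the algorithm converges on every quadratic program for $0<\omega<2\beta/(kn)$.
\item If the schedule is in phase and its block sequence is symmetric, the algorithm converges on every quadratic program for $0<\omega<\tau_0\beta$, where $\tau_0>0$ depends only on the schedule.
\item In every other case, and for all $\beta,\omega>0$, the algorithm diverges on some quadratic program with $\Theta\succ0$. If the block sequence is not symmetric, it also diverges on some linear system, for all but finitely many values of $\omega/\beta$.
\end{enumerate}
\end{theorem}

For states $\xi=(y,v)$ and $\xi'=(y',v')$, consider the nondegenerate Hermitian form
\[
[\xi,\xi']=\ip y{y'}-\ip v{v'} .
\]
Both updates in \eqref{eq:model} are self-adjoint for this form. For the dual update this holds because applying it to either argument adds $\ip{Cu}{u'}$. Consequently a schedule and its mirror image have the same spectral radius.

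To apply Lemma \ref{lem:homotopy}, suppose that $T$ has an eigenvalue $z$ with $|z|=1$. An eigenvector generates a two-sided orbit that is multiplied by $z$ in each period. Let $y_j,v_j,u_j$ be its values just before the $j$th dual update. Let $d_t$ be the changes of $y$ in the block updates, which are also the only changes of $u$. A block update lowers $[\xi,\xi]$ by $\|d_t\|^2$, and a dual update raises it by $2\ip{Cu_j}{u_j}$. Both $[\xi,\xi]$ and $\ip{C^\dagger v}v$ are periodic. Summing their changes over a period gives
\begin{gather}
D:=\sum_t\|d_t\|^2=2\sum_j\ip{Cu_j}{u_j}\le2\tau U,\qquad U:=\sum_j\|u_j\|^2,\label{eq:bal1}\\
\sum_j\bigl(2\re\ip{u_j}{v_j}+\ip{Cu_j}{u_j}\bigr)=0.\label{eq:bal2}
\end{gather}
Moreover $D>0$. Otherwise no update changes the state, so $y=0$ and $v=-u\in\ran C\cap\ker C=\{0\}$.

\begin{proof}[Proof of Theorem \ref{thm:periodic}(1)]
List all the updates, primal and dual, as $O_t$, and write $\xi_t=O_t\xi_{t-1}$. The list is invariant under a reflection and has no equal neighbors. So we may number it such that $O_{-t}=O_t$. By self-adjointness,
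\[
J_t:=[\xi_t,\xi_{-t-1}]=[\xi_{t-1},O_{-t}\xi_{-t-1}]=J_{t-1}.
\]
But advancing $t$ by a period multiplies $J_t$ by $z^2$.

\emph{Case $z^2\ne1$.} Then $J_0=[O_0\xi_{-1},\xi_{-1}]=0$. If $O_0$ is a block update, $J_0$ is the value of $[\xi,\xi]$ after it. If $O_0$ is a dual update, $J_0$ is the mean of the values before and after it. The total rise of $[\xi,\xi]$ in a period is $D$, so $[\xi,\xi]\le D$ at all times. The mean of the values before and after the $j$th dual update is
\[
\|u_j\|^2+2\re\ip{u_j}{v_j}+\ip{Cu_j}{u_j}.
\]
By \eqref{eq:bal2} these means add up to $U$. Hence $U\le kD\le2k\tau U$. A mirror symmetric schedule has $n\geq4$, so $\tau\ge1/(2k)\ge2/(kn)$.

\emph{Case $z=-1$.} In a period $u$ moves from $u_j$ to $-u_j$, so $4\|u_j\|^2\le nD$. Thus $4U\le2\tau knU$.

\emph{Case $z=1$.} Now $u$ traces a closed polygon, so $\|u_j-u_k\|^2\le nD/4$. The mean $\bar u$ of the $u_j$ satisfies $C\bar u=0$, because $v$ is periodic. Therefore
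\[
D=2\sum_j\ip{C(u_j-\bar u)}{u_j-\bar u}\le2\tau\sum_j\|u_j-u_k\|^2\le\tfrac12\tau knD .
\]

In each case $\tau\ge2/(kn)$, and Lemma \ref{lem:homotopy} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:periodic}(2)]
Passing to the mirror image if necessary, assume that all the $e_j$ are congruent. Let $W$ be the product along $p_{e_0+1}\cdots p_{e_0+\ell}$. This word consists of two palindromes, so $W=H_2H_1$ as before. With $i=p_{e_0}$, the product $W_j$ along $w_j$ is a positive power of $W$, possibly multiplied on the right by $Q_i$. Since $Q_iy_0=y_0$ and $Q_iW=W$, we have $W_j\cdots W_1y_0=W^{N_j}y_0$ with $N_j=(e_j-e_0)/\ell$. From $y_j=W_j(y_{j-1}+Cu_{j-1})$ we get
\begin{equation}\label{eq:uj}
u_j-u_0=-(I-W^{N_j})y_0-\sum_{l=0}^{j-1}(I-W_j\cdots W_{l+1})Cu_l,\qquad1\le j\le k.
\end{equation}

Assume $\tau\le1$ and normalize $U=1$. The implied constants below depend only on the schedule. Put $|q|_P=\sum_i\|P_iq\|$. If $X$ is a product of a bounded number of the $Q_i$, then $I-X$ is a signed sum of nonempty products of the $P_i$. Hence
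\begin{equation}\label{eq:P}
\|(I-X)q\|=O(|q|_P),\qquad\ip{(I-X)q}{q'}=O(|q|_P|q'|_P).
\end{equation}
By \eqref{eq:bal1}, $y$ moves by $O(\sqrt\tau)$ in a period, and each $P_iy$ vanishes at some time in the period. So $|y_0|_P=O(\sqrt\tau)$ and $|v_0|_P=O(1)$.

Let $\delta=\max_{1\le j\le k}\|u_j-u_0\|$. Since $\sum_{l=0}^{k-1}Cu_l=(z-1)v_0$, we have
\begin{equation}\label{eq:Cu}
|Cu_l|_P=O(|z-1|+\tau\delta).
\end{equation}
For $j=k$ the left side of \eqref{eq:uj} is $(z-1)u_0$. So the bound in \eqref{eq:Cu} also holds for $\|(I-W^{N_k})y_0\|$. Write $(1+t+\cdots+t^{N_k-1})^{-1}=1-t\varphi(t)$, where $0\le\varphi\le1$ on $[0,1]$. Then
\[
(I+W+\cdots+W^{N_k-1})^{-1}=I-H_2H_1^{1/2}\varphi\bigl(H_1^{1/2}H_2H_1^{1/2}\bigr)H_1^{1/2}
\]
has norm at most $2$. The same bound therefore holds for $\|(I-W)y_0\|$, for every $\|(I-W^{N_j})y_0\|$, and by \eqref{eq:uj} for $\delta$. For small $\tau$ this gives $\delta=O(|z-1|)$.

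If $z=1$, then all the $u_j$ are equal and $Cu_j=0$, contrary to $D>0$. So $z\ne1$. Take the inner product of \eqref{eq:uj}, for $j=k$, with $H_1y_0$. We have $\|y_0-H_1y_0\|=O(\sqrt\tau)$ and $|H_1y_0|_P=O(\sqrt\tau)$. By \eqref{eq:P} and \eqref{eq:Cu},
\[
(z-1)\ip{u_0}{H_1y_0}=-\ip{(I-W^{N_k})y_0}{H_1y_0}+O(|z-1|\sqrt\tau).
\]
The first term on the right is $O(\tau)$, and it is real because $H_1W^{N_k}$ is symmetric. Since $\re\frac1{z-1}=-\frac12$, we conclude that $\re\ip{u_0}{y_0}=O(\sqrt\tau)$.

Any dual update may be given the number $0$, so $\sum_j\re\ip{u_j}{y_j}=O(\sqrt\tau)$. By \eqref{eq:bal2} this sum is at least $1-\tau/2$. This is a contradiction for $\tau$ below a constant $\tau_0$, and Lemma \ref{lem:homotopy} applies.
\end{proof}

For part (3) we must also read the positions of the dual updates off from $K$. For a factor $a$ of length at least $\ell$, define vectors $E(a),F(a)$ and a matrix $B(a)$, with entries $0$ or $1$ and indices modulo $k$, as follows:
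\begin{itemize}
\item $E(a)_j=1$ if $a$ occurs in $p$ ending at $e_j$;
\item $F(a)_j=1$ if $a$ occurs in $p$ starting at $f_j$;
\item $B(a)_{j'j}=1$ if $a=p_{f_j}\cdots p_{e_l}$ for some $l>j$ with $l\equiv j'$.
\end{itemize}
Let $Z=I-\one\one^T/k$, and introduce a new letter $*$. For a word $a=a^0*a^1*\cdots*a^M$, where $M\geq1$ and $a^0,\ldots,a^M$ are such factors, put
\begin{equation}\label{eq:nu}
\nu(a)=F(a^M)^TZ\,B(a^{M-1})\,Z\cdots Z\,B(a^1)\,Z\,E(a^0).
\end{equation}
For a word of length at least three without stars, $\nu(a)$ still counts its occurrences per period.

\begin{lemma}\label{lem:stars}
If $\nu(a)\ne\nu(a^R)$ for some $a$ for which both are defined, then for every $\tau>0$ there is a model with nonsymmetric $K$. If $a$ has no stars, one can take $C=\tau I$ for all but finitely many $\tau$.
\end{lemma}

\begin{proof}
Let $C\succ0$. On a periodic orbit of \eqref{eq:forced} we have $\sum_{j=1}^ku_j=0$ and $u_j+C\sum_{1\le l<j}u_l=y_j-v_1$. Let $\Lambda$ be the strictly lower triangular $k\times k$ matrix of ones. Applying $Z$ to the index $j$ eliminates $v_1$ and gives $(I+Z\Lambda\otimes C)(u_j)=(Z\otimes I)(y_j)$. So for small $C$, the $j$th dual update adds to $y$ the vector
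\begin{equation}\label{eq:kick}
Cu_j=\sum_{l=1}^k\Bigl(Z_{jl}\,C+\sum_{s\ge2}\bigl((-Z\Lambda)^{s-1}Z\bigr)_{jl}\,C^s\Bigr)y_l .
\end{equation}

Spell out $a=a_0\cdots a_r$, stars included, and use \eqref{eq:test}. Equations \eqref{eq:forced} and \eqref{eq:kick} form a closed linear system for $y_1,\ldots,y_k$. Since $\|W_j\|\le2h$, it is solved by a Neumann series with ratio $O(h)$, uniformly for small $C$. Two things follow. First, $1$ is not an eigenvalue of $T$ for small $C\succ0$. Second, $K$ extends continuously to small $C\succeq0$. It is therefore enough to show that $K$ is not symmetric for small $h$ and
\[
C=h\sum_{a_l=*}q_lq_l^T .
\]

Each term of the series for $K(\psi,\phi)$ describes a path. The path starts at an update of block $a_0$, follows the schedule while collecting the $Q_i$, and stops at an update of block $a_r$. At the $l$th dual update it either passes with weight $1$, or collects a power of $C$ and resumes after the $j$th dual update, with the weight given in \eqref{eq:kick}.

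Expand into walks from $0$ to $r$ as in the proof of \eqref{eq:count}. A walk must visit each of the $M$ starred indices, and every such visit costs a further factor $h$. So the lowest possible order is $h^{r+M}$. It occurs exactly when the collected letters, with equal neighboring block letters merged, spell $a_1\cdots a_{r-1}$. In particular only the first power of $C$ is used. The total weight of these paths is $\nu(a)$. Thus
\[
K(\psi,\phi)-K(\phi,\psi)=\bigl(\nu(a^R)-\nu(a)\bigr)h^{r+M}+O(h^{r+M+1}),
\]
which proves the first claim.

If $M=0$, fix a small $h$ and take $C=\tau I$. Then $\det(I-T)$ and $K(\psi,\phi)-K(\phi,\psi)$ are rational in $\tau$ and nonzero for small $\tau>0$. So they have finitely many zeros.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:periodic}(3)]
By Lemmas \ref{lem:stars}, \ref{lem:flutter} and \ref{lem:realize}, we only need a word with $\nu(a)\ne\nu(a^R)$. If $p$ is not symmetric, a factor of length $\ell$ will do.

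So suppose that $p$ is symmetric, that the schedule is not in phase, and that $\nu(a)=\nu(a^R)$ for all $a$. We must show that the schedule is mirror symmetric. Its mirror image has the same $k$ and $L$ and, after a shift, the same block sequence $p$. Transposing \eqref{eq:nu} shows that the mirror image assigns the value $\nu(a^R)$ to $a$. Hence all the numbers \eqref{eq:nu} agree for the two schedules. We will use that a factor of length at least $\ell$ determines its position in $p$ modulo $\ell$.

\emph{Step 1.} Call $(e_j,f_j)$ modulo $\ell$ the \emph{type} of $j$. Let $\one_\sigma$ be the indicator vector of the type $\sigma$, let $\Pi_\sigma=\operatorname{diag}(\one_\sigma)$, and let $\pi_\sigma=\one^T\one_\sigma/k$. If $\sigma$ is represented by $(e,f)$ with $f-e\in\{0,1\}$, then in both schedules
\[
B(p_f\cdots p_{e+L})=\Pi_\sigma .
\]
Indeed, this word equals $p_{f_j}\cdots p_{e_l}$ exactly when $f_j\equiv f$ modulo $\ell$ and $e_{l-k}=f_j+e-f$. Each order has at least three letters, so $e_{j-1}\le f_j-2$ and $e_{j+1}\ge f_j+2$. The conditions thus say that $l-k=j$ and that $j$ has type $\sigma$.

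\emph{Step 2.} The entries of $E(a)$ and $F(a)$ depend only on the type. Since the schedule is not in phase, we can choose factors for which $E$ and $F$ are not constant. Then $ZE$ and $ZF$ have no zero entry. So $F^TZ\Pi_\sigma ZE\ne0$ whenever $\pi_\sigma>0$. In both schedules,
\[
F^TZ\Pi_\sigma Z\Pi_\sigma ZE=(1-\pi_\sigma)\,F^TZ\Pi_\sigma ZE .
\]
Hence the two schedules have the same frequencies $\pi_\sigma$. For each type that occurs, $\Pi_\sigma ZE$ is then the same nonzero multiple of $\one_\sigma$ in both, and likewise for $\Pi_\sigma ZF$. Let $B_1,\ldots,B_s$ be the matrices of any given factors of length at least $\ell$. It follows that the numbers
\[
\one_{\sigma'}^TZB_sZ\cdots ZB_1Z\one_\sigma
\]
agree for the two schedules.

\emph{Step 3.} The nonzero columns of $B_1$ belong to a single residue of $f_j$ modulo $\ell$. Since the schedule is not in phase, some type $\sigma$ with $\pi_\sigma>0$ has a different residue. For it, $B_1Z\one_\sigma=-\pi_\sigma B_1\one$. The same argument with the residues of $e_j$ applies to the rows of $B_s$. So the numbers $\one^TB_sZ\cdots ZB_1\one$ agree. Inserting $I=Z+\one\one^T/k$ between consecutive matrices, we see that the numbers $\one^TB_s\cdots B_1\one$ agree as well.

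\emph{Step 4.} Apply this to the factors $a^s=p_{f_s}\cdots p_{e_{s+1}+L}$, $s=0,\ldots,k$. For the given schedule $\one^TB(a^k)\cdots B(a^0)\one>0$, so the same holds for its mirror image. The mirror image, with positions $e'_j,f'_j$, therefore has dual updates $j_0,\ldots,j_{k+1}$ such that $a^s$ runs from $f'_{j_s}$ to $e'_{j_{s+1}}$. For $1\le s\le k$, the update $j_s$ then has the same type as $s$. Comparing lengths gives
\[
(e'_{j_s},f'_{j_s})\equiv(e_s+c,\,f_s+c)\pmod L,\qquad1\le s\le k,
\]
for one multiple $c$ of $\ell$. The shift by $c$ preserves $p$ and carries the dual updates of the schedule to dual updates of its mirror image. Both have $k$ of them in a period. So the two schedules coincide up to a shift, which is mirror symmetry.
\end{proof}

\begin{corollary}\label{cor:perm}
Let $m\geq3$, and replace the random permutations of RP-ADMM by a periodic list of permutations. Some choice of $\beta,\omega>0$ makes the resulting method converge on all quadratic programs if and only if the list is a rotation of
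\[
w_1,\ \ldots,\ w_r,\ w_r^R,\ \ldots,\ w_1^R .
\]
\end{corollary}

\begin{proof}
If the list is in phase, all its permutations are equal, and the block sequence is not symmetric. So only case (1) of Theorem \ref{thm:periodic} can give convergence. No permutation is a palindrome. Hence the reflection $j\mapsto c-j$ has no fixed point modulo $k$, which gives the stated form.
\end{proof}

\section{Examples}\label{sect:examples}

The examples below are exact and do not rely on numerical experiments.

\subsection{Repeated and balanced sweeps}
For $m\ge3$, the order $(12\cdots m)^s$ has a nonsymmetric block sequence. Thus no number $s$ of forward sweeps and no dual step, chosen before the problem is known, repair the direct method. It is also not enough that each pair of neighbors occurs equally often in both directions. The order $121314$ has this property, but its block sequence contains $213$ and not $312$. On the other hand, $121313=(121)(313)$ converges.

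\subsection{The constant $4(\sqrt2-1)$}\label{sect:sharp}
Take the order $12$ and $\tau=4(\sqrt2-1)$. Then \eqref{eq:gamma} holds with equality at $\gamma=(8+2\sqrt2)/7<\tau$. Choose unit vectors $u,q\in\R^2$ such that $C=\tau qq^T$ satisfies $\ip{Cu}u=\gamma$. Put
\[
v=-\tfrac12Cu,\qquad y=-u-\tfrac12Cu,\qquad y'=u-\tfrac12Cu .
\]
With $\kappa=\tau\gamma/4$ we have
\[
\|y\|^2=1+\gamma+\kappa,\qquad\|y'\|^2=1-\gamma+\kappa,\qquad\ip y{y'}=\kappa-1.
\]
Equality in \eqref{eq:gamma} reads $(1+\kappa)^2-\gamma^2=(3-2\gamma+\kappa)^2$, and $3-2\gamma+\kappa>0$. Hence $\|y\|\|y'\|+\ip y{y'}=2\|y'\|^2$. In terms of the angle $\alpha$ between $y$ and $y'$, this says $\|y'\|=\|y\|\cos^2(\alpha/2)$.

Let $Q_1$ project onto the bisector of $y$ and $y'$, and let $Q_2$ project onto the line of $y'$. Then $Q_2Q_1y=y'$ and $T(y,v)=-(y,v)$. The matrix $V$ of Lemma \ref{lem:realize} is invertible here, and $A=\beta^{-1/2}q^TV$, $\Theta=V^T(I-qq^T)V$ is a quadratic program with the eigenvalue $-1$. So the constant in Theorem \ref{thm:fixed} cannot be increased. For two blocks and a separable quadratic objective, the threshold is $2$ \cite{ty}.

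\subsection{Alternating sweeps}
The shortest list in Corollary \ref{cor:perm} alternates $12\cdots m$ and $m\cdots21$, with a dual update after each. It converges for $\omega<\beta/(2m)$.

The order $1/m$ cannot be improved. Let $Q_i$ project onto the line at angle $(i-1)\pi/(m-1)$ in $\R^2$. Both sweeps have the product $\mu Q_1$, where
\[
\mu=-\cos^{m-1}\frac{\pi}{m-1},\qquad 1+\mu\le\frac{\pi^2}{2(m-1)}.
\]
If $\tau>\pi^2/(m-1)$, then $\chi(-1)<0$ in \eqref{eq:char}, so there is a root below $-1$. Lemma \ref{lem:realize} gives a linear system on which the method diverges.

\subsection{Linear systems and quadratic programs}
For a fixed order, the two problem classes lead to the same classification. For $k\ge2$ they do not. By Theorem \ref{thm:periodic}, for every dual step the schedule $(123,132)$ diverges on some quadratic program. On a linear system, however, $\ran P_1\times\ran P_1$ is invariant under each iteration. On this subspace and on the quotient, the schedule acts exactly like $(1231,1321)$, which is mirror symmetric. So it converges on all linear systems for $\omega<\beta/8$.

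\section{Conclusions}

We have proved a converse to the symmetrization principle of \cite{xxy}. If a periodic schedule converges on all quadratic programs, then its block sequence reads the same in both directions, and the dual updates either respect this symmetry or are in phase. Extra sweeps and smaller dual steps cannot take the place of symmetry. For a fixed order, linear systems already force it, and symmetric Gauss-Seidel is essentially the only order of minimal length that works.

Our counterexamples use blocks whose size may grow with the length of the schedule, and we have not classified the orders that converge when all blocks are scalars. For $k\ge2$, we also leave open the exact classification on linear systems alone and on separable objectives.

\end{document}
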